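# A short proof of the optimal budget for active clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Active Clustering Problem (ACP), the $N$ arms of a bandit with $d$-dimensional subGaussian feedback form $K$ groups of equal means, which must be recovered with probability $1-\delta$. Thuot, Carpentier, Giraud and Verzelen proved a lower bound on the required number of observations, and showed that polynomial-time algorithms attain it in most regimes. We give short, self-contained proofs of both results. For the lower bound, one prior and one divergence computation yield all three terms. For the upper bounds, we use a simpler algorithm whose correctness and budget can be analyzed separately. It meets the bounds in expectation, almost surely, and with unknown gap and balancedness.

## 1 Introduction

In the ACP, introduced in [2], a learner repeatedly picks one of $N$ arms and observes a noisy version of its mean in $\mathbb R^d$. The means take $K$ distinct values. The learner must find out which arms share a mean, with error probability at most $\delta$. The number $\tau$ of observations is called the budget.

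**High-dimensional setting.** Suppose that the groups have similar sizes, that distinct means are at distance at least $\Delta$, and that the noise level is $\sigma$. The main result of Thuot, Carpentier, Giraud and Verzelen [1] is that, under a mild condition on $K$, the optimal expected budget is of order

$$
N+\frac{\sigma^2}{\Delta^2}\Big[N\log(N/\delta)+\sqrt{dKN\log(N/\delta)}\Big], \tag{1}
$$

and that it is attained in polynomial time.

Both halves of their proof are long. The lower bound first turns an arbitrary strategy into a symmetric one. It then treats the three terms of (1) separately, the last one with a Gaussian prior and a conditioning on the separation of the means. The upper bound tests each candidate arm against stored estimates of all the groups found so far. These tests are dependent, and controlling the dependence takes much of the analysis.

**Contributions.** We remove these difficulties.

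1. We prove the lower bound [1, Theorem 3.1] over its whole range of parameters, with an explicit constant. An average over the edges of a cube of partitions replaces the symmetrization, and a single inequality gives the three terms of (1).
2. We prove the three upper bounds of [1, Theorem 4.1]. They are attained here by simpler algorithms than the ACB and ACB$^*$ of [1]. Stored estimates only choose which *one* representative a candidate is tested against, and the test uses new observations of both arms. The budget analysis then needs no control of the stored estimates. The correctness analysis needs no assumption on the gap, so adaptation amounts to calling the same procedure with different inputs.

Beyond elementary probability, we use only the data-processing inequality and the joint convexity of the Kullback–Leibler divergence.

**Related literature in clustering.** Comparing clustering with a supervised problem under a prior on the centers is a known method [4, 1]. From [1] we keep the blocks of two opposite centers and the truncation to a batch test. The hypercube prior and its $\cosh$ likelihood ratio are used for batch clustering in [3]. Our averaging argument combines Assouad's cube [5] with the convexity form of Fano's inequality [6], which is also used in [7, 1]. Our concentration bound is the standard Gaussian comparison argument [8, Section 6.2].

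**Sequential literature related to ACP.** Several ingredients of our algorithm come from [1]: the search for one representative per group, the unbiased distance estimate, tests of doubling size, and the unequal sample sizes $I$ and $J$. Using noisy similarities to choose which same-cluster query to make appears in [9], with an exact oracle. The grid of guesses for adaptation follows [10, 1], and we order it as in Levin's search [11]. Later works treat finite alphabets [12], feedback on a single coordinate [13], and kernel embeddings [14]. We know of no proof of (1) other than that of [1].

**Outline.** Section 2 fixes the setting. Sections 3 and 4 present the lower and upper bounds, and Section 5 discusses them. The complete proofs are in Appendices A–D.

## 2 Setting and notation

**Environments.** Let $N\ge K\ge2$ and $\delta\in(0,1)$. A pull of arm $a\in[N]$ returns an independent copy of $X=\mu_a+\Sigma_a^{1/2}E$. Here $\|\Sigma_a\|_{op}\le\sigma^2$, and $E$ has independent coordinates with $\mathbb Ee^{\lambda E_i}\le e^{\lambda^2/2}$ for all real $\lambda$. The upper bounds only use the consequence

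$$
\mathbb E\,e^{\langle v,X-\mu_a\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d. \tag{2}
$$

Equality of the means defines a partition $G^*$ of $[N]$ into $K$ groups. Partitions are unlabelled throughout. Write $r_{ab}=\|\mu_a-\mu_b\|$. The class $\mathcal E=\mathcal E(\Delta,\theta,\sigma,N,K,d)$ consists of the environments in which every nonzero $r_{ab}$ is at least $\Delta$ and every group has at least $\theta N$ arms. We always assume $\mathcal E\neq\emptyset$, so that $\theta N\le\lfloor N/K\rfloor$.

**Strategies.** A strategy knows $N,K,d,\sigma$ and may be randomized. It pulls arms adaptively, stops after $\tau$ pulls, and returns a partition $\hat G$. It is $\delta$-PAC on $\mathcal E$ if $\mathbb P_\nu(\hat G=G^*)\ge1-\delta$ for all $\nu\in\mathcal E$. We write $T^*(\delta,\mathcal E)$ for the infimum of $\sup_{\nu\in\mathcal E}\mathbb E_\nu[\tau]$ over these strategies.

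**Notation.** We set

$$
\ell=\log(N/\delta),\qquad R(z)=Nz+\sqrt{dKNz}.
$$

The symbol $\lesssim$ hides a numerical constant. We write $\mathrm{kl}(p,q)$ for the divergence between two Bernoulli laws. Dividing the observations by $\sigma$, we take $\sigma=1$ in the algorithms and in the proofs.

## 3 Lower bound on the budget

**Theorem 3.1.** *If $N\ge2K\ge4$ and $\delta\in(0,1/12)$, then*

$$
T^*(\delta,\mathcal E)\ge\frac1{324}\Big(N+\frac{\sigma^2}{\Delta^2}\Big[N\ell+\sqrt{dKN\ell}\Big]\Big).
$$

*Sketch of proof.* We arrange the arms in pairs, and the pairs in blocks made of two groups. The learner must find the orientation of each pair. With budget $T$, a typical pair is pulled at most $t$ times and its block at most $t'$ times, where $t\lesssim T/N$ and $t'\lesssim T/K$ are integers. Reversing this pair produces a divergence of order at most

$$
t\Delta^2\min(1,t'\Delta^2/d).
$$

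Exact recovery forces this quantity to be at least of order $\ell$. Hence $t\ge1$, $t\gtrsim\ell/\Delta^2$ and $tt'\gtrsim d\ell/\Delta^4$, which give the three terms. Appendix A has the details.

## 4 Match-and-Test and upper bound on the budget

### 4.1 Warm-up: known $\Delta,\theta$

**Estimating distances.** An *$n$-sketch* of an arm is a pair $x=(x_1,x_2)$ of empirical means, each computed from $n$ new pulls of that arm. For independent sketches $x$ of $a$ and $y$ of $b$, we estimate $r_{ab}^2$ by

$$
D(x,y)=\langle x_1-y_1,\;x_2-y_2\rangle .
$$

The procedure Match-and-Test (MT) takes a guess $\gamma>0$ of the gap, an error level $\eta\in(0,1)$, and an integer cap $U\ge K$. With $C=10^4$ and $z=\log(NU/\eta)>1$, let

$$
n_0=\Big\lceil\frac{C}{\gamma^2}\big(1+\sqrt d\big)\Big\rceil,\qquad
I=\Big\lceil\frac{C}{\gamma^2}\Big(z+\sqrt{\tfrac{dzK}{N}}\Big)\Big\rceil,\qquad
J=\Big\lceil\frac{C}{\gamma^2}\Big(z+\sqrt{\tfrac{dzN}{K}}\Big)\Big\rceil .
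$$

Let $M\in\{1,2,4,\dots\}$ be minimal with $Mn_0\ge J$. Since $n_0\le J$, we have $Mn_0<2J$.

**Subroutine Test$(a,b)$.** For each level $m=1,2,4,\dots,M$ in turn, draw new $mn_0$-sketches $x$ of $a$ and $y$ of $b$. If $D(x,y)\le\gamma^2/2$, stop and return $m$. If no level stops the test, return $0$, which means that the two arms are declared different.

**Procedure MT$(\gamma,\eta,U)$.** The procedure maintains a set $S$ of representatives, each with a stored $J$-sketch $y^b$.

1. Draw an $I$-sketch $x^a$ of every arm $a$. Set $S=\{1\}$, draw $y^1$, and set $W=0$. At any time, the *match* $\hat b(a)$ of an arm $a$ is a minimizer of $D(x^a,y^b)$ over $b\in S$.
2. While $|S|<K$, play the following round.
   - Draw $a$ uniformly from $[N]\setminus S$, and let $w=\mathrm{Test}(a,\hat b(a))$.
   - If $w=0$, add $a$ to $S$ and draw $y^a$.
   - Add $w$ to $W$. If $W>3U$, stop and return *fail*.
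3. Return the partition in which each $a\notin S$ joins its match $\hat b(a)$.

When $\Delta$ and $\theta$ are known, we run

$$
\mathrm{MT}(\Delta,\delta/2,U)\quad\text{with}\quad U=\big\lceil2(\theta^{-1}\wedge N)\log(4K/\delta)\big\rceil, \tag{3}
$$

and output an arbitrary partition if it fails.

### 4.2 Adaptive algorithm MT$^*$

For integers $p,q\ge0$, set

$$
U_q=2^q\lceil2K\log(4K/\delta)\rceil,\qquad
\gamma_{p,q}^2=2^{-p}\Big(\sqrt d+\frac{R(\ell)}{U_q}\Big),\qquad
\alpha_q=(q+2)\log_2^2(q+2).
$$

Call $(p,q)$ is $\mathrm{MT}(\gamma_{p,q},\,2^{-p-q-3}\delta,\,U_q)$. The algorithm MT$^*$ makes these calls in increasing order of $\alpha_q2^{p+q}$, with ties broken in a fixed way. It outputs the first partition returned.

To pay the term $N$ only once, the calls share $2N$ observations: the first observation in each of the two means of each $x^a$. All other observations are new. This does not change the law of any individual call.

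Define

$$
A=\frac{\sigma^2}{\Delta^2}\Big[N\ell+\sqrt{dKN\ell}+\sqrt d\,\frac{\log K}{\theta}\Big],\qquad
B=\frac{\log(K/\delta)}{\theta}\Big(1+\frac{\sigma^2\sqrt d}{\Delta^2}\Big),
$$

$$
L=2\vee\log_2\Big[\frac1{\theta K}\Big(1\vee\frac{\sigma^2\sqrt d}{\Delta^2}\Big)\Big].
$$

**Theorem 4.1.** *The strategy (3) and MT$^*$ are both $\delta$-PAC on $\mathcal E$. For every environment in $\mathcal E$, their budgets $\tau$ and $\tau^*$ satisfy:*

1. *$\mathbb E[\tau]\lesssim N+A+\theta^{-1}\log K$. In particular, $\mathbb E[\tau]\lesssim N+A$ when $\theta\ge\log(K)/N$.*
2. *$\tau\lesssim N+A+B$ almost surely.*
3. *$\tau^*\lesssim N+L\log^2(L)\,(A+B)$ with probability at least $1-\delta$.*

The quantity $A$ is that of [1, Theorem 4.1]. Our $B$ omits a $\log\log(N/\delta)$ term, and our $L$ has $\sqrt d$ in place of the larger $\log K+\sqrt d+\log\log(6N/\delta)$. The convention $L\ge2$ only prevents the factor $L\log^2L$ from vanishing; such a convention is implicit in [1]. Theorem 4.1 therefore gives each of the three guarantees stated there.

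Computing a match takes $O(Kd)$ operations, so MT runs in time $O(Kd\tau)$. Likewise, MT$^*$ runs in time polynomial in $N$, $d$ and its budget.

## 5 Discussion

**Optimality.** Under the assumptions of Theorem 3.1, suppose that $\theta$ is of order $1/K$ and that $K\log K\lesssim N$. The two theorems then match and give (1). We thus recover the conclusion of [1] that the ACP has no computation-information gap in this regime.

**By-products.** Since only (2) is used, the noise need not be a linear image of independent coordinates. Moreover, the bound in expectation does not require knowing $\theta$: its proof is unchanged if (3) is run with $U=\lceil2N\log(4K/\delta)\rceil$.

**Limitations.** We make no new claim about the procedures ACB and ACB$^*$ themselves. We prove the adaptive bound in the form of the main theorem of [1], and not the finer term-by-term form in its appendix. Our constants are not tuned for practical use. As in [1], the upper and lower bounds may differ for extremely unbalanced partitions.

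## A Proof of the lower bound

The only divergence we need is the following one, computed at the end of this appendix.

**Lemma A.1.** *Let $t,t'\ge0$ be integers, and let $\xi$ be uniform on $\{-\rho,\rho\}^d$. Given $\xi$, draw independently $Y_1,\dots,Y_t\sim\mathcal N(\pm\xi,I_d)$ and $Z_1,\dots,Z_{t'}\sim\mathcal N(\xi,I_d)$. Let $Q_\pm$ be the marginal law of $(Y,Z)$ for each choice of sign. Then*

$$
\mathrm{KL}(Q_+,Q_-)\le2dt\rho^2\min(1,t'\rho^2).
$$

*Proof of Theorem 3.1.* Fix a $\delta$-PAC strategy whose worst-case expected budget $T$ is finite.

**Step 1: a cube of environments.** Let $m=\lfloor N/K\rfloor\ge2$ and $H=\lfloor K/2\rfloor\ge K/3$. Form $H$ blocks, each made of $m$ pairs of arms. Each of these arms $a$ has a sign $s_a\in\{\pm1\}$, and the two arms of a pair have opposite signs. The signs of the first pair of each block are fixed. The other pairs are called *free*. Their number is

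$$
n=H(m-1)\ge\frac K3\cdot\frac{m+1}3\ge\frac N9,
$$

and their orientations are encoded by $\varepsilon\in\{\pm1\}^n$. If $K$ is even, the leftover arms join block $1$ with sign $+1$. If $K$ is odd, there are at least $m$ leftover arms, and they get the law $\mathcal N(0,I_d)$.

Let $\xi_1,\dots,\xi_H$ be independent and uniform on $\{-\rho,\rho\}^d$, with $\rho^2=\Delta^2/(4d)$. An arm $a$ of block $j$ gets the law

$$
\mathcal N(c_j+s_a\xi_j,\;I_d),\qquad c_j=(2j\Delta,0,\dots,0).
$$

Since $\|\xi_j\|=\Delta/2$, there are exactly $K$ means, at mutual distances at least $\Delta$. Each group has at least $m\ge\theta N$ arms. So every such environment belongs to $\mathcal E$.

The partition $G_\varepsilon$ depends only on $\varepsilon$. The map $\varepsilon\mapsto G_\varepsilon$ is injective, because each block contains a fixed pair. Let $\mathbb P_\varepsilon$ be the law of the interaction, averaged over $\xi_1,\dots,\xi_H$.

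**Step 2: averaging over the edges of the cube.** For a free pair $i$, let $\tau_i$ count the pulls of its two arms, and let $\tau_i'$ count the pulls in its block. Then $\sum_i\tau_i\le\tau$ and $\sum_i\tau_i'\le(m-1)\tau$. Put

$$
t=\lfloor8T/n\rfloor,\qquad t'=\lfloor8T/H\rfloor,\qquad
F_{\varepsilon,i}=\{\hat G=G_\varepsilon,\ \tau_i\le t,\ \tau_i'\le t'\}.
$$

Let $\varepsilon^i$ be $\varepsilon$ with coordinate $i$ reversed. Let $p$ and $q$ be the averages, over all $(\varepsilon,i)$, of $\mathbb P_\varepsilon(F_{\varepsilon,i})$ and $\mathbb P_{\varepsilon^i}(F_{\varepsilon,i})$ respectively. Markov's inequality gives

$$
p\ge1-\delta-\frac{T}{n(t+1)}-\frac{T}{H(t'+1)}\ge1-\frac1{12}-\frac18-\frac18=\frac23 .
$$

For $q$, we change the variable $\varepsilon$ into $\varepsilon^i$. The partitions $G_{\varepsilon^1},\dots,G_{\varepsilon^n}$ are distinct wrong answers under $\mathbb P_\varepsilon$, so

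$$
q\le\frac1{n2^n}\sum_\varepsilon\sum_i\mathbb P_\varepsilon(\hat G=G_{\varepsilon^i})\le\frac\delta n .
$$

Since $n/\delta\ge12$, we have $N/\delta\le9n/\delta\le(n/\delta)^2$. As the binary entropy is at most $\log 2$, we get

$$
\mathrm{kl}(p,q)\ge p\log\frac1q-\log2\ge\frac13\log\frac n\delta\ge\frac\ell6 . \tag{4}
$$

**Step 3: comparison with a batch test.** Fix $(\varepsilon,i)$. Let $j$ be the block of pair $i$, and let $(s_a)$ be the signs under $\varepsilon$. Given $(Y,Z)$ as in Lemma A.1, run the strategy and answer its pulls as follows.

- For an arm $a$ of pair $i$, answer $c_j+s_aY_k$, with the next unused $Y_k$.
- For any other arm $a$ of block $j$, answer $c_j+s_aZ_k$, with the next unused $Z_k$.
- Simulate the arms outside block $j$ as in Step 1, independently of $(Y,Z)$.

Halt as soon as a requested pull would make $\tau_i>t$ or $\tau_i'>t'$, since $F_{\varepsilon,i}$ can then no longer occur. Up to that time, the run follows $\mathbb P_\varepsilon$ under $Q_+$ and $\mathbb P_{\varepsilon^i}$ under $Q_-$. The data-processing inequality thus gives

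$$
\mathrm{kl}\big(\mathbb P_\varepsilon(F_{\varepsilon,i}),\,\mathbb P_{\varepsilon^i}(F_{\varepsilon,i})\big)\le\mathrm{KL}(Q_+,Q_-).
$$

We average over $(\varepsilon,i)$. The joint convexity of $\mathrm{kl}$, together with (4) and Lemma A.1, yields

$$
\frac\ell6\le\frac{t\Delta^2}{2}\min\Big(1,\frac{t'\Delta^2}{4d}\Big).
$$

As $t$ is an integer, this forces $t\ge1$. It also forces $t\ge\ell/(3\Delta^2)$ and $tt'\ge4d\ell/(3\Delta^4)$. Since $t\le72T/N$ and $t'\le24T/K$, we obtain

$$
N\le72\,T,\qquad\frac{N\ell}{\Delta^2}\le216\,T,\qquad\frac{\sqrt{dKN\ell}}{\Delta^2}\le36\,T .
$$

Adding these inequalities proves the theorem. ∎

*Proof of Lemma A.1.* The $d$ coordinates are i.i.d., so it suffices to treat $d=1$. Put $u=t\rho^2$, $v=t'\rho^2$, $\bar Y=\rho\sum_kY_k$ and $\bar Z=\rho\sum_kZ_k$. With respect to the standard Gaussian measure, $Q_\pm$ has density $e^{-(u+v)/2}\cosh(\bar Z\pm\bar Y)$.

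The likelihood ratio is invariant under $(Y,Z)\mapsto(-Y,-Z)$, so we may compute the expectation of its logarithm under $Q_+$ given $\xi=\rho$. In that case $\bar Z\pm\bar Y\sim\mathcal N(v\pm u,\,u+v)$. With $g\sim\mathcal N(0,1)$, this gives

$$
\mathrm{KL}(Q_+,Q_-)=f(v+u)-f(v-u),\qquad f(x)=\mathbb E\log\cosh\big(x+\sqrt{u+v}\,g\big).
$$

The function $f$ is even, with $f'\le1$ and $f''\le1$. Hence $f'(x)\le\min(1,x)$ for $x\ge0$, and

$$
\mathrm{KL}(Q_+,Q_-)\le\int_{|v-u|}^{v+u}\min(1,x)\,dx\le\min(2u,\,2uv).\qquad∎
$$

## B Analysis of MT

We use one concentration bound, proved in Appendix D. For a sketch $x$ of arm $a$, write $\omega(x)=\langle x_1-\mu_a,x_2-\mu_a\rangle$.

**Lemma B.1.** *Let $\gamma>0$ and $s\ge1$. Let $x$ be an $n$-sketch of $a$, and let $y$ be an independent $n'$-sketch of $b$. Assume that*

$$
n'\ge n\ge Cs/\gamma^2\qquad\text{and}\qquad\sqrt{nn'}\ge C(s+\sqrt{ds})/\gamma^2 .
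$$

*Then, with probability at least $1-e^{-4s}$,*

$$
\big|D(x,y)-\omega(x)-r_{ab}^2\big|\le(r_{ab}^2+\gamma^2)/20 . \tag{5}
$$

*If $n=n'$, the same statement holds with $\omega(x)$ removed.*

### B.1 Correctness

**Lemma B.2.** *For any input $(\gamma,\eta,U)$ and any environment with $K$ groups, MT returns a wrong partition with probability at most $\eta$.*

*Proof.* We may think of $y^b$ as drawn in advance for every arm $b$, and revealed only if $b$ enters $S$. By Cauchy–Schwarz, $\sqrt{IJ}\ge C(z+\sqrt{dz})/\gamma^2$. So Lemma B.1 applies with $s=z$ to each of the $N^2$ pairs $(x^a,y^b)$.

Since $Mn_0\ge J$, the version without $\omega$ applies with $s=z$ to level $M$ of each test, conditionally on the past. There are at most $K+3U\le4U$ rounds, because each round increases $|S|$ or $W$. All these inequalities therefore hold outside an event of probability at most $(N^2+4U)e^{-4z}\le\eta$. Assume that they hold.

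For $b\in S$, we have $D(x^a,y^{\hat b(a)})\le D(x^a,y^b)$. When we apply (5) to both sides, the term $\omega(x^a)$ cancels. So at all times

$$
r_{a\hat b(a)}^2\le\tfrac{21}{19}r_{ab}^2+\tfrac2{19}\gamma^2\le2r_{ab}^2+\gamma^2/9\qquad\text{for all }a\in[N],\ b\in S. \tag{6}
$$

An arm $a$ that is added to $S$ has passed level $M$ against its match. Thus $\frac{21}{20}r_{a\hat b(a)}^2+\frac1{20}\gamma^2>\gamma^2/2$, which implies $r_{a\hat b(a)}^2>\gamma^2/3$. By (6), $r_{ab}>\gamma/3$ for every $b$ already in $S$. The means of the representatives are therefore more than $\gamma/3$ apart.

If MT returns a partition, then $|S|=K$, so $S$ contains one arm from each group. Take any arm $a$, and let $b\in S$ belong to its group. By (6), $r_{b\hat b(a)}=r_{a\hat b(a)}\le\gamma/3$, and hence $\hat b(a)=b$. ∎

### B.2 Budget

From now on, $W$ denotes the final value of the counter.

**Lemma B.3.** *For any input, the budget of MT satisfies*

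$$
\tau-2N\lesssim K+\frac{R(z)}{\gamma^2}+\Big(1+\frac{\sqrt d}{\gamma^2}\Big)(W\wedge U). \tag{7}
$$

*If the environment is in $\mathcal E$ and $\gamma\le\Delta$, then for every integer $u\ge0$,*

$$
\mathbb P(W>3u)\le2Ke^{-\theta u/2}. \tag{8}
$$

*In particular, if also $U\ge2\theta^{-1}\log(4K/\delta)$, then MT fails with probability at most $\delta/2$.*

*Proof.* The stored sketches cost at most $2NI+2KJ$ pulls. A test that ends at level $m$ costs less than $8mn_0\le16J$ pulls. At most $K$ tests return $0$ or cause failure, and the values returned by the others sum to at most $W\wedge3U$. Hence

$$
\tau\le2NI+18KJ+8n_0(W\wedge3U).
$$

Since $NI\le N+CR(z)/\gamma^2$ and $KJ\le K+CR(z)/\gamma^2$, this proves (7).

Now let $\gamma\le\Delta$, so that each $r_{ab}$ is either $0$ or at least $\gamma$. Apply Lemma B.1 with $s=m$ to level $m$ of a test. Whatever the past, with probability at least $1-e^{-4m}$, this level stops the test if $r_{ab}=0$ and does not stop it if $r_{ab}>0$. We draw two consequences.

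*There are few rounds.* Suppose that a group has no arm in $S$ at the start of a round. The candidate belongs to this group with probability at least $\theta$. Its match then lies in another group, so it is added with probability at least $1-\sum_{m\ge1}e^{-4m}\ge1/2$. If round $u+1$ is played, some group is still missing after $u$ rounds. By a union bound over the groups, this has probability at most $K(1-\theta/2)^u\le Ke^{-\theta u/2}$.

*Rejections are cheap.* Let $w_j$ be the value returned in round $j$, with $w_j=0$ if that round is not played. For $m\ge2$, the event $w_j=m$ requires an error at level $m/2$ if the two means are equal, and at level $m$ otherwise. Its conditional probability is therefore at most $e^{-2m}$, and

$$
\mathbb E[e^{w_j}\mid\text{past}]\le e+\sum_{m\ge2}e^{-m}\le e^2 .
$$

Markov's inequality gives $\mathbb P(w_1+\dots+w_u>3u)\le e^{-u}$.

If $W>3u$, then either round $u+1$ is played or $w_1+\dots+w_u>3u$. This proves (8). The last claim is the case $u=U$. ∎

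### B.3 Proof of Theorem 4.1 for the strategy (3)

Replacing $\theta$ by $\theta\vee(1/N)$ leaves $\mathcal E$ unchanged and can only decrease the claimed bounds. We therefore assume $\theta\ge1/N$, here and in Appendix C.

By Lemmas B.2 and B.3, a wrong partition and a failure each have probability at most $\delta/2$. So the strategy is $\delta$-PAC. We have $U\lesssim\theta^{-1}\log(K/\delta)\le N\ell$, so $z\lesssim\ell$, and (7) gives item 2. By (8),

$$
\mathbb E[W]\le3\sum_{u\ge0}\min\big(1,2Ke^{-\theta u/2}\big)\lesssim\frac{\log K}{\theta}.
$$

Taking expectations in (7) gives item 1. ∎

## C Analysis of MT$^*$

*Proof of Theorem 4.1 for MT$^*$.* The order of the calls is deterministic. We may thus define all of them on the same probability space, whether or not they are executed. Write $R=R(\ell)$.

**Step 1: correctness.** Let $q_*=\lceil\log_2(1/(\theta K))\rceil$, so that

$$
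2\theta^{-1}\log(4K/\delta)\le U_{q_*}\lesssim\theta^{-1}\log(K/\delta).
$$

Let $p_*$ be the least $p\ge0$ such that $\gamma_{p,q_*}\le\Delta$. By Lemma B.3, call $(p_*,q_*)$ fails with probability at most $\delta/2$. By Lemma B.2, the probability that some call returns a wrong partition is at most $\sum_{p,q}2^{-p-q-3}\delta=\delta/2$.

Hence, with probability at least $1-\delta$, MT$^*$ returns $G^*$ and executes only calls satisfying

$$
\alpha_q2^{p+q}\le\Lambda:=\alpha_{q_*}2^{p_*+q_*}. \tag{9}
$$

It also stops almost surely: by (8), the failure probability of a call with $\gamma_{p,q}\le\Delta$ tends to $0$ as $q\to\infty$.

**Step 2: size of $p_*$ and $q_*$.** By minimality, $2^{p_*}\le1+2(\sqrt d+R/U_{q_*})/\Delta^2$. Multiplying by $U_{q_*}$ gives the first bound below, and $R\lesssim N\ell\sqrt d$ gives the second. The third follows from $q_*\le\min(L+1,\log_2N)$.

$$
2^{p_*}U_{q_*}\lesssim A+B,\qquad p_*\lesssim\ell+L,\qquad q_*+2\lesssim\min(L,\ell). \tag{10}
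$$

Consequently, the parameter $z$ of any call in (9) satisfies

$$
\ell\le z\le\log(8NU_0\Lambda^2/\delta)\lesssim\ell+L .
$$

**Step 3: control of the budget.** We have $R(z)\le(z/\ell)R$ and $K\le U_q$. By (7), the number of unshared observations used by a call in (9) is at most of order

$$
U_q+\frac z\ell\cdot\frac{R+\sqrt d\,U_q}{\gamma_{p,q}^2}\lesssim\Big(1+\frac L\ell\Big)2^{p+q}U_0 .
$$

For fixed $q$, the sum of $2^{p+q}$ over the calls in (9) is at most $2\Lambda/\alpha_q$. Since $\sum_q1/\alpha_q<\infty$, we obtain on the event of Step 1

$$
\tau^*-2N\lesssim\Big(1+\frac L\ell\Big)\Lambda U_0=\Big(1+\frac L\ell\Big)(q_*+2)\log_2^2(q_*+2)\;2^{p_*}U_{q_*}.
$$

By (10), $(1+L/\ell)(q_*+2)\lesssim L$, and the right-hand side is at most of order $L\log^2(L)(A+B)$. This is item 3. ∎

## D Concentration inequalities

*Proof of Lemma B.1.* Let $\zeta,\zeta'$ be independent centered vectors satisfying (2) with $\sigma=1$, and let $g\sim\mathcal N(0,I_d)$ be independent of them. For $\lambda^2\le1/2$,

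$$
\mathbb Ee^{\lambda\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{\lambda^2\|\zeta\|^2/2}=\mathbb Ee^{\lambda\langle\zeta,g\rangle}\le\mathbb Ee^{\lambda^2\|g\|^2/2}=(1-\lambda^2)^{-d/2}\le e^{d\lambda^2}.
$$

For $u>0$, Chernoff's bound with $\lambda^2=\min(u/d,1/2)$ gives

$$
\mathbb P\big(|\langle\zeta,\zeta'\rangle|>2(u+\sqrt{du})\big)\le2e^{-u}. \tag{11}
$$

Write $e_k=x_k-\mu_a$ and $f_k=y_k-\mu_b$ for $k=1,2$. The four vectors $\sqrt n\,e_k$ and $\sqrt{n'}f_k$ are independent and satisfy (2). Expanding $D$, we get

$$
D(x,y)-\omega(x)-r_{ab}^2=\langle\mu_a-\mu_b,\,e_1+e_2-f_1-f_2\rangle-\langle e_1,f_2\rangle-\langle f_1,e_2\rangle+\langle f_1,f_2\rangle .
$$

Take $u=7s$. The first term is subGaussian with variance proxy at most $4r_{ab}^2/n$. Outside an event of probability $2e^{-u}$, its absolute value is at most

$$
r_{ab}\sqrt{8u/n}\le r_{ab}\gamma\sqrt{56/C}\le0.04\,(r_{ab}^2+\gamma^2).
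$$

By (11), each of the other three terms is, outside an event of probability $2e^{-u}$, bounded in absolute value by

$$
\frac{2(u+\sqrt{du})}{\sqrt{nn'}}\le\frac{14\gamma^2}{C}\le\frac{\gamma^2}{400}.
$$

When $n=n'$, the same holds for $\omega(x)=\langle e_1,e_2\rangle$. In both cases, the bounds sum to at most $(r_{ab}^2+\gamma^2)/20$, and the exceptional events have total probability at most $10e^{-7s}\le e^{-4s}$. ∎
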